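\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MC}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathfrak{i}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Convolution Idempotents of Prime Power Length:\\ A Proof by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a prime power $N=p^M$, Siripuram and Osgood characterized the convolution idempotents on $\Z_N$ that vanish at every index whose greatest common divisor with $N$ lies in a given set of proper divisors. Their frequency supports are the disjoint unions of certain tables of base-$p$ digits. We give a short, self-contained proof of this theorem, in both directions. It uses only the geometric sum and counting, and it produces all the tables at once by sorting.
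\end{abstract}

\section{Introduction}
\label{sec:intro}
A signal $h:\Z_N\to\mathbb{C}$ is an \emph{idempotent} for circular convolution, $h*h=h$, exactly when its discrete Fourier transform is the indicator of a set $\JJ\subseteq\Z_N$. With $\omega_q=e^{2\pi i/q}$, the idempotents are therefore the signals
\begin{equation}
\label{eq:h}
h_\JJ(n)=\frac1N\sum_{j\in\JJ}\omega_N^{jn}.
\end{equation}
Write $(n,N)$ for the greatest common divisor. Siripuram and Osgood \cite{SO} posed the following question.

\begin{quote}
\emph{Problem $\Prob_N(\D)$}: Let $\D$ be a set of divisors of $N$, not containing $N$. For which $\JJ\subseteq\Z_N$ is $h_\JJ(n)=0$ whenever $(n,N)\in\D$?
\end{quote}

Their main theorem, restated below as Theorem~\ref{thm:main}, answers it when $N$ is a prime power. The solutions are the disjoint unions of sets whose base-$p$ expansions form \emph{conforming digit-tables}, with pivot columns determined by $\D$. Their proof uses Ramanujan sums, invariance under shifts and reversals, a recursive description of conforming tables, and an induction on $|\D|$ in each direction.

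We show that the decomposition can be written down directly. Deal the elements of $\JJ$ into piles according to their digits in the columns determined by $\D$, and sort each pile lexicographically, units digit first. \emph{The $k$th elements of the piles form the $k$th table.} Checking this rule takes one count, and none of the tools just listed is needed.

Section~\ref{sec:motivation} gives some context. The proof occupies Sections~\ref{sec:sums} and~\ref{sec:solution}, and it is compared with earlier arguments in Section~\ref{sec:comments}.

\section{Motivating Problems}
\label{sec:motivation}
The problem arises in \cite{SO} from multicoset sampling, where zeros of $h_\JJ$ cancel aliases, and from questions on tilings and on unitary submatrices of the Fourier matrix. The building blocks of its solution are familiar in the last two subjects. They occur in Newman's criterion for integer tiles of prime power size \cite{Newman}. They are also the $p$-homogeneous sets of Fan, Fan and Shi \cite{FFS}, who identify them with both the tiles and the spectral sets of $\Z_{p^M}$. More recently, the theorem was used in \cite{RTSO}, for $p=2$, to obtain a fast Fourier transform for signals with spectral frequency support.

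\section{Zero-set Divisors and Vanishing Sums}
\label{sec:sums}
From here on $N=p^M$ with $p$ prime. The given divisors are then $\D=p^\MC=\{p^m:m\in\MC\}$ for some $\MC\subseteq\{0,\dots,M-1\}$. Put
\[
\MC^*=\{M-1-m: m\in\MC\}.
\]
The indices $n$ with $(n,N)\in p^\MC$ are those of the form $\alpha N/p^{l+1}$ with $l\in\MC^*$ and $p\nmid\alpha$. By \eqref{eq:h}, a set $\JJ$ solves $\Prob_N(p^\MC)$ if and only if
\begin{equation}
\label{eq:vanish}
\sum_{j\in\JJ}\omega_{p^{l+1}}^{\alpha j}=0
\qquad\text{whenever $l\in\MC^*$ and $p\nmid\alpha$.}
\end{equation}

\section{Solving $\Prob_N(\D)$ when $N$ is a Prime Power}
\label{sec:solution}

\subsection{Digit-tables}
We use the terminology of \cite{SO}. Identify the element $j=\sum_{c=0}^{M-1}j_cp^c$ of $\Z_N$, where $0\le j_c<p$, with the \emph{row} $(j_0,\dots,j_{M-1})$. The rows of a set make up its \emph{digit-table}, whose columns are numbered $0,\dots,M-1$ from the left. We call $(j_0,\dots,j_{c-1})$ the \emph{$c$-prefix} of $j$. It records $j$ modulo $p^c$.

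We need one standard fact; see, for example, \cite[Eq.~(4.3)]{LL}.

\begin{lemma}
\label{lem:equal}
Let $\JJ$ solve $\Prob_N(p^\MC)$ and let $l\in\MC^*$. Among the rows of $\JJ$ with any given $l$-prefix, the $p$ digits occur equally often in column $l$.
\end{lemma}

\begin{IEEEproof}
Let $q=p^{l+1}$. By the geometric sum, the number of $j\in\JJ$ with $j\equiv x\pmod q$ is
\[
\frac1q\sum_{\alpha=0}^{q-1}\omega_q^{-\alpha x}\sum_{j\in\JJ}\omega_q^{\alpha j}.
\]
By \eqref{eq:vanish} only the terms with $p\mid\alpha$ contribute, and these do not change when $p^l$ is added to $x$.
\end{IEEEproof}

\subsection{Conforming digit-tables and labels}
A column is a \emph{pivot column} of a digit-table if it is the leftmost column in which some two rows differ. A table is \emph{conforming with pivot columns $\MC^*$} if its set of pivot columns is exactly $\MC^*$ and it has $p^{|\MC^*|}$ rows.

We define the \emph{label} of a row $j$ to be $(j_l)_{l\in\MC^*}$, its digits in the columns $\MC^*$. There are $p^{|\MC^*|}$ possible labels.

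\subsection{Structure of the solutions}

\begin{theorem}[Siripuram and Osgood \cite{SO}]
\label{thm:main}
Let $N=p^M$ with $p$ prime, and let $\MC\subseteq\{0,\dots,M-1\}$. A set $\JJ\subseteq\Z_N$ solves $\Prob_N(p^\MC)$ if and only if it is a disjoint union $\II_1\cup\dots\cup\II_r$, $r\ge0$, of sets whose digit-tables are conforming with pivot columns $\MC^*$.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} The sums in \eqref{eq:vanish} add over disjoint unions, so we may consider a single conforming table. Any two of its rows differ in a pivot column and so have different labels. Since there are $p^{|\MC^*|}$ rows, every label occurs exactly once.

Fix $l\in\MC^*$, and group together the rows whose labels agree outside column $l$. Each group has $p$ rows. Two of them first differ in a pivot column, and that column can only be $l$. Modulo $p^{l+1}$, the group is thus $\{x+dp^l:0\le d<p\}$ for some $x$, and its contribution to \eqref{eq:vanish} is
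\[
\omega_{p^{l+1}}^{\alpha x}\sum_{d=0}^{p-1}\omega_p^{\alpha d}=0.
\]

\emph{Necessity.} Let $\JJ$ be a solution. For each possible label $w$, let the \emph{pile} $\JJ_w$ be the list of all rows of $\JJ$ with label $w$, in lexicographic order. Take two labels $w\ne w'$, and let $c\in\MC^*$ be the first column in which they differ. We claim:

\begin{quote}
Each string $a$ of $c$ digits is the $c$-prefix of equally many rows in $\JJ_w$ and in $\JJ_{w'}$.
\end{quote}

If $a$ disagrees with $w$ in a column of $\MC^*$ before $c$, it also disagrees with $w'$, and both counts are zero. Otherwise, start with all rows of $\JJ$ having prefix $a$, and impose the remaining conditions $j_l=w_l$, for $l\in\MC^*$ and $l\ge c$, from left to right. On reaching column $l$, the conditions already imposed involve only the $l$-prefix, so by Lemma~\ref{lem:equal} the new condition divides the number of rows by exactly $p$. The same happens with $w'$ in place of $w$, which proves the claim.

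In particular, all piles have the same length $r$. Since $\JJ_w$ and $\JJ_{w'}$ are sorted, the claim also shows that their $k$th rows have the same $c$-prefix, for every $k$. These two rows differ in column $c$, so \emph{they first differ exactly where their labels first differ}.

For $1\le k\le r$, let $\II_k$ consist of the $k$th row of each pile. These sets partition $\JJ$, and each has $p^{|\MC^*|}$ rows. The pivot columns of $\II_k$ are the columns in which two labels can first differ, and these are exactly the columns in $\MC^*$.
\end{IEEEproof}

\smallskip
\emph{Example}: Let $N=16$ and $\D=\{2,8\}$, so that $\MC^*=\{0,2\}$. The set $\JJ=\{1,2,4,5,8,9,13,14\}$ is a solution. Its four sorted piles run across the lines below, with the label digits in bold.
\[
\begin{array}{c|cr|cr}
w&\multicolumn{2}{c|}{\text{first row}}&\multicolumn{2}{c}{\text{second row}}\\ \hline
00&\mathbf{0}0\mathbf{0}1&(8)&\mathbf{0}1\mathbf{0}0&(2)\\
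01&\mathbf{0}0\mathbf{1}0&(4)&\mathbf{0}1\mathbf{1}1&(14)\\
10&\mathbf{1}0\mathbf{0}0&(1)&\mathbf{1}0\mathbf{0}1&(9)\\
11&\mathbf{1}0\mathbf{1}0&(5)&\mathbf{1}0\mathbf{1}1&(13)
\end{array}
\]
Reading downward gives $\II_1=\{8,4,1,5\}$ and $\II_2=\{2,14,9,13\}$. The order matters: sorting by numerical value would put $2$ and $4$ in one table, and they first differ in column $1\notin\MC^*$.

\subsection{Additional comments}
\label{sec:comments}

\subsubsection{Earlier proofs}
In \cite{SO}, necessity for a single divisor comes from the signs of Ramanujan sums. The induction step then takes two different decompositions of $\JJ$ and rearranges their blocks into a third.

The closest other argument we know is that of Fan, Fan and Shi \cite[Theorem~2.9]{FFS}. It is stated for $|\JJ|\le p^{|\MC|}$, but it can be adapted to give necessity in general. One uses the structure of vanishing sums of prime power roots of unity to split $\JJ$ into groups of $p$ at the last column of $\MC^*$. One then replaces each group by a residue, checks that these residues, with multiplicity, satisfy the remaining equations, and repeats. The tables are recovered by undoing the nested groupings.

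Both arguments build the tables through a sequence of intermediate decompositions. The proof above has none. It defines the final tables outright and checks their defining property on one pair of rows at a time. The only operation that is iterated is the division of a count by $p$.

\subsubsection{Sources of the ingredients}
Lemma~\ref{lem:equal} is usually stated in terms of cyclotomic divisors, and its repeated use to count residue classes is also standard; see \cite[Lemma~2.1]{XHWWZ}. For $p=2$, the paper \cite{RTSO} observes that a conforming table carries every label once, and it pairs the rows whose labels differ only in the last pivot column. Our proof of sufficiency applies this grouping to each pivot column. Matching the $k$th entries of sorted lists is the discrete quantile coupling, and its lexicographic form is in the spirit of the Knothe--Rosenblatt rearrangement \cite{Knothe,Rosenblatt}. What we have not seen elsewhere is the use of this matching to prove necessity.

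\subsubsection{Other radices}
Primality of $p$ was used only to restate the problem as \eqref{eq:vanish}. Let $N=b_0\cdots b_{M-1}$ with integers $b_c\ge2$, put $q_c=b_0\cdots b_{c-1}$, and expand $j=\sum_c j_cq_c$ with $0\le j_c<b_c$. Let $P$ be any set of columns. Replace $\MC^*$ by $P$, each place value $p^c$ by $q_c$, and the number $p$ of digits in column $l$ by $b_l$. The proofs of Lemma~\ref{lem:equal} and Theorem~\ref{thm:main} then show that
\[
h_\JJ(\alpha N/q_{l+1})=0\qquad\text{whenever $l\in P$ and $b_l\nmid\alpha$}
\]
if and only if $\JJ$ is a disjoint union of tables, each with pivot columns $P$ and $\prod_{l\in P}b_l$ rows. When $N$ is not a prime power, this covers only zero-sets of the displayed form, and not Problem $\Prob_N(\D)$ in general.

\begin{thebibliography}{9}

\bibitem{SO}
A.~Siripuram and B.~Osgood, ``Convolution idempotents with a given zero-set,'' arXiv:2001.00739, 2020.

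\bibitem{Newman}
D.~J. Newman, ``Tesselation of integers,'' \emph{J. Number Theory}, vol.~9, pp.~107--111, 1977.

\bibitem{FFS}
A.~Fan, S.~Fan, and R.~Shi, ``Compact open spectral sets in $\mathbb{Q}_p$,'' \emph{J. Funct. Anal.}, vol.~271, no.~12, pp.~3628--3661, 2016. Numbering as in arXiv:1511.04837.

\bibitem{RTSO}
P.~C. Reddy, V.~S.~S. Prabhu Tej, A.~Siripuram, and B.~Osgood, ``Computing the discrete Fourier transform of signals with spectral frequency support,'' arXiv:2102.12514, 2021.

\bibitem{LL}
I.~{\L}aba and I.~Londner, ``The Coven--Meyerowitz tiling conditions for 3 odd prime factors,'' arXiv:2106.14044, 2021.

\bibitem{XHWWZ}
X.~Xu, W.~Hu, C.~Wang, E.~Wang, and F.~Zhu, ``Exact tiling probabilities for arbitrary cardinalities,'' arXiv:2612.30438, 2026.

\bibitem{Knothe}
H.~Knothe, ``Contributions to the theory of convex bodies,'' \emph{Michigan Math. J.}, vol.~4, pp.~39--52, 1957.

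\bibitem{Rosenblatt}
M.~Rosenblatt, ``Remarks on a multivariate transformation,'' \emph{Ann. Math. Statist.}, vol.~23, pp.~470--472, 1952.

\end{thebibliography}
\end{document}
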